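# A Degree Hierarchy for Quadratic and Higher-Order Networks

Claude

*Autonomous unpublished manuscript*

**Summary.** Fan, Xiong and Wang showed that, under a specially built heavy-tailed measure, one hidden layer of $O(d^{3.75})$ quadratic neurons can outperform $ce^{cd}$ conventional neurons. This paper takes up four questions raised by that theorem. (1) Does every increase in the degree of the neurons bring an exponential saving, under ordinary input distributions? (2) Is a single neuron enough? (3) Does the advantage of quadratic neurons survive when the radius of the domain, the Lipschitz constant and the error are all constants? (4) How tight are the resulting bounds? Four theorems answer these questions. The main one separates degree $p+1$ from degree $p$ for every $p$, under uniform, Gaussian and other product measures, with error exponentially close to that of the zero function. None of the lower bounds restricts the weights, and all allow arbitrary locally bounded activations.

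## 1. Introduction

A neural network can be strengthened by adding layers or by enriching its neurons. A quadratic neuron takes the second route: its activation acts on a quadratic polynomial of the input. Theorem 1 of Fan, Xiong and Wang [1] shows that this can save exponentially many neurons in a one-hidden-layer network. Its lower bound, including the heavy-tailed measure, comes from Eldan and Shamir [2].

Lower bounds for conventional one-hidden-layer networks have advanced considerably. Daniely [3] treated products of spheres, and Bortolotto, Ganacim and Oliveira [4] treated the Gaussian measure, both with bounds on the size of the neurons. Venturi et al. [5] allowed arbitrary weights under heavy-tailed product measures. Safran, Reichman and Valiant [6] made the radius, Lipschitz constant and error constant, assuming exponentially bounded weights. Safran [7] removed the weight bound at exponential radius and asked for polynomial or, ideally, constant radius.

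The strongest results known to us are those of Zhu and Ren [8]. For 1-Lipschitz depth-three targets and unrestricted weights, they obtain width $e^{cd}$ at radius $18\sqrt d$ against ReLU networks, and on a uniform cube of radius $O(d)$ against arbitrary ridge functions. They also report research notes with unrestricted weights for Gaussian radial targets and for a ball of radius $O(d^3)$.

In all these one-hidden-layer bounds, the competing neurons have degree one. We ask:

1. Is the gap between degrees one and two the first step of a hierarchy?
2. Can one neuron, with any admissible activation, exhibit the gap?
3. Can radius, Lipschitz constant and error be constant with no bound on the weights?
4. At what frequencies and accuracies does the gap disappear?

Theorem 1 establishes the hierarchy. For $p\ge2$, we know of no earlier exponential separation from degree-$p$ networks with unrestricted weights. It also separates two hidden layers of quadratic neurons from one. For $p=1$, it gives width $b^d$ for any prescribed $b$, even against sums of arbitrarily deep networks whose first layers have width $0.99d$. Theorem 2 reduces the $O(d^{3.75})$ neurons of [1] to one. Theorem 3 removes the weight restriction from the separation of [6]. Theorem 4 supplies matching upper bounds.

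Several of our tools have precedents. Lemma 1 is the shifted partial derivative count introduced by Kayal [9] for exact representation of polynomials; see [10] for functions of several polynomials. Zhu and Ren [8] bound a correlation by the trace of a low-rank tensor-product test matrix, as Lemma 3 does. Their matrix has rank one on a ridge function, which is special to degree one. Our main new ingredient is Lemma 2, which makes shifted derivatives stable in $L^2$ with no loss per coordinate. Theorem 3 follows [6] in placing an inner-product function on separated points. It also uses two classical facts about ridge functions: polynomial kernels preserve their form, and difference operators annihilate them [11, 12].

## 2. Preliminaries

**Degree-$p$ Neuron:** This is a function $\sigma(q(\mathbf x))$ on $\mathbb R^d$, where $q$ is a real polynomial of degree at most $p$. Conventional neurons have $p=1$. The quadratic neurons in Corollary 1 and Theorem 3 have $q=\sum_jw_jx_j^2+c$, a special case of the neuron of [1].

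**Network Class $\mathcal N_p(m,r)$:** It consists of the functions
$$F(\mathbf x)=\sum_{l=1}^m\Phi_l\big(q_{l1}(\mathbf x),\dots,q_{lr}(\mathbf x)\big),\qquad \deg q_{lj}\le p,$$
where each $\Phi_l:\mathbb R^r\to\mathbb R$ is Borel and bounded on bounded sets. Non-integer $m,r$ are rounded down. The class $\mathcal N_p(m,1)$ contains the one-hidden-layer networks of width $m$. The class $\mathcal N_p(m,r)$ contains sums of $m$ networks of any depth whose first layers have $r$ neurons of degree $p$.

**Input Law:** The probability measure $\mu$ on $\mathbb R$ has a lower semicontinuous density, as the uniform law on $(-1,1)$ and the Gaussian law do. Unless marked otherwise, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to $\mu^{\otimes d}$. The Euclidean norm is $|\cdot|$.

**Target Polynomial:** For a real univariate polynomial $g$ of degree $k+1$, put $S(\mathbf x)=\sum_{j=1}^dg(x_j)$.

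**Triangle Wave:** We set
$$\Lambda(u)=1-\frac2\pi\operatorname{dist}(u,2\pi\mathbb Z)=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos ju}{j^2}.$$
The Fourier coefficients are positive and sum to one.

**Admissible Activation [1, 2]:** A Borel function $\sigma$ of polynomial growth is admissible if it has the following property. Every $L$-Lipschitz function that is constant outside $[-R,R]$ is uniformly within $\epsilon$ of a constant plus a combination of $O(RL/\epsilon)$ univariate $\sigma$-neurons. Such a $\sigma$ is not almost everywhere a polynomial, because bounded polynomials are constant.

**Transpose:** For a differential operator $A$, the formal transpose is defined by $\int(AF)\psi=\int F\,A^\top\psi$ for smooth $F$ and test functions $\psi$. There is no complex conjugation.

## 3. Four Theorems

The four statements come first, and Sections 3.1–3.4 prove them.

**Theorem 1:** *Let $k\ge p\ge1$ and $1<b<k/(p-1)$, with any $b>1$ allowed when $p=1$. There are $\kappa,c,\lambda_0>0$, independent of $d$, such that for all $d\ge1/\kappa$, all real $|\lambda|\ge\lambda_0$ and all square-integrable $F\in\mathcal N_p(b^d,\kappa d)$,*
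$$\big|\mathbb E\,Fe^{-i\lambda S}\big|\le\delta\|F\|,\qquad\delta=4e^{-cd}.\tag{1}$$
*Consequently, for $f=\cos(\lambda S)$ or $f=\Lambda(\lambda S)$,*
$$\|F-f\|^2\ge\|f\|^2-\delta^2,$$
*and $\|f\|^2$ is within $\delta$ of $1/2$ or $1/3$, respectively. When $p=1$, any $\kappa\in(0,1)$ may be prescribed.*

In Theorems 2 and 4, $\mu$ is uniform on $(-1,1)$ and $\int g\,d\mu=0$.

**Theorem 2:** *Take $k,p,b,\kappa$ as in Theorem 1. Let $\sigma$ be Borel, not almost everywhere a polynomial, with $|\sigma(u)|\le C(1+|u|)^a$ for some $a\ge0$. Let $\mathcal D$ have density proportional to $(1+S^2)^{-a-1}$ on the cube. There are $\gamma,c'>0$, independent of $d$, such that for large $d$ the single neuron $f=\sigma(\gamma S)$ has $\|f\|_{L^2(\mathcal D)}=O(1)$, and every $F\in\mathcal N_p(b^d,\kappa d)$ satisfies*
$$\|F-f\|_{L^2(\mathcal D)}\ge c',\qquad\|F-f\|\ge c'd^{-1/4}.$$
*For ReLU one may take $\gamma=1$.*

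**Theorem 3:** *There is an absolute constant $c>0$ with the following property. For every large even $d$, there are an absolutely continuous probability measure $\mathcal D$ on the unit ball and a one-hidden-layer ReLU quadratic network $G$ with at most $d+1$ neurons such that:*

1. *On the support of $\mathcal D$, the network $G$ takes values $\pm1$ and is 24-Lipschitz.*
2. *Every $F\in\mathcal N_1(2^{d/13},1)$ satisfies $\|F-G\|_{L^2(\mathcal D)}^2\ge1-e^{-cd}$.*

**Theorem 4:** *One-hidden-layer conventional networks with polynomial activations achieve the following.*

1. *They approximate $\cos(\lambda S)$ uniformly on the cube within $o(1)$, using $e^{O(d)}$ neurons for fixed $\lambda$ and $e^{o(d)}$ neurons if $\lambda=\lambda_d\to0$.*
2. *If $\epsilon_dd^{1/4}\to\infty$, they approximate $\mathrm{ReLU}(S)$ within $\epsilon_d$ in $L^2$, using $e^{o(d)}$ neurons.*

### 3.1 Theorem 1

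**Key Idea for Proving Theorem 1:** Differentiating a degree-$p$ neuron brings down a polynomial of degree $p-1$. Differentiating $e^{i\lambda S}$ brings down one of degree $k>p-1$. After multiplication by low-degree monomials, the derivatives of the target therefore span an exponentially larger space, and dimension is insensitive to the size of the weights.

To use this for approximation, we build a linear map from functions to matrices. It has low rank on networks, and a weighted trace recovers the correlation in (1). The map is a $d$-fold tensor product, so each factor must have norm at most one exactly.

**Lemma 1:** *Let $F\in\mathcal N_p(m,r)$ have polynomial outer functions $\Phi_l$. The functions $\mathbf x^\alpha\partial^\beta F$ with $|\alpha|\le a$ and $|\beta|\le R$ span a space of dimension at most*
$$m\binom{R+r}{r}\binom{a+(p-1)R+d}{d}.$$

Proof: By induction and the chain rule,
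$$\partial^\beta[\Phi(\mathbf q)]=\sum_{|\gamma|\le|\beta|}(\partial^\gamma\Phi)(\mathbf q)\,Q_\gamma,\qquad\deg Q_\gamma\le(p-1)|\beta|.$$
The two binomial coefficients count the indices $\gamma$ and the monomials that can multiply $(\partial^\gamma\Phi)(\mathbf q)$. ∎

**Lemma 2:** *Fix $n\ge1$, positive numbers $w_0,\dots,w_n$ with sum one, and $s>0$. There are a probability density $\rho$ supported on $[-s,s]$ and a number $\lambda_0$ such that the following holds whenever $|\lambda|\ge\lambda_0$ and $|t|\le1/s$. Write $f(x)=e^{i\lambda g(x+t)}$. There are operators*
$$A_j\in\operatorname{span}_{\mathbb C}\{x^\alpha\partial^\beta:\ \alpha<k,\ \beta\le j/k\},\qquad0\le j\le n,$$
*and smooth functions $\psi_0,\dots,\psi_n$ on $\mathbb R$, supported in $[-s,s]$, such that:*

*(a) $\sum_jw_jA_j^\top\psi_j=\bar f\rho$.*

*(b) The matrix $X_t(F)_{jl}=(w_jw_l)^{1/4}\int F\,A_j^\top\psi_l\,dx$ has Hilbert–Schmidt norm at most $\|F\|_{L^2(\rho)}$.*

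Proof: Let $\nu$ be the probability density proportional to $e^{-1/(s^2-x^2)}$ on $(-s,s)$. Let $P_0=1,P_1,\dots$ be its real orthonormal polynomials, and put
$$\rho=\nu\sum_{j=0}^nw_jP_j^2,\qquad\varepsilon=\frac1{i\lambda}.$$
All $O(\varepsilon)$ estimates below are uniform for $|t|\le1/s$.

*Step 1: the operators.* Let $D=f^{-1}(\varepsilon\partial)f=g'(x+t)+\varepsilon\partial$. For $0\le\alpha<k$, the polynomial $x^\alpha D^\beta1$ has degree $\alpha+k\beta$. Its leading coefficient is nonzero and independent of $\varepsilon,t$. Each degree occurs exactly once, so a triangular system gives
$$P_j=\sum_{\alpha<k,\ \alpha+k\beta\le j}c_{j\alpha\beta}\,x^\alpha D^\beta1,$$
with coefficients polynomial in $\varepsilon,t$. Define
$$A_j=\sum c_{j\alpha\beta}x^\alpha(\varepsilon\partial)^\beta,\qquad B_j=f^{-1}A_jf=\sum c_{j\alpha\beta}x^\alpha D^\beta.$$
Then $B_j1=P_j$ and $B_0$ is the identity. The last expression for $B_j$ also makes sense at $\varepsilon=0$, where it is multiplication by $P_j$.

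*Step 2: the test functions.* We construct $a_0,\dots,a_n$ satisfying the exact identities
$$\int P_ja_l=\delta_{jl}\quad(0\le j,l\le n),\qquad\sum_jw_jB_j^\top a_j=\rho.\tag{2}$$
Start with $\tilde a_j=P_j\nu$ for $j<n$, and set
$$\tilde a_n=\Big(P_n+\sum_{l=1}^nz_lP_{n+l}\Big)\nu,\qquad u=\rho-\sum_jw_jB_j^\top\tilde a_j.$$
For every $z\in\mathbb C^n$ we have $\int P_j\tilde a_l=\delta_{jl}$. Since $B_j1=P_j$, this gives $\int u=0$.

The conditions $\int P_ju=0$ for $1\le j\le n$ form a linear system in $z$ with right-hand side $O(\varepsilon)$. At $\varepsilon=0$, its matrix has entries $-w_n\int P_jP_nP_{n+l}\nu$. These vanish for $l>j$ and are nonzero for $l=j$. Hence, for small $\varepsilon$, the system has a solution $z=O(\varepsilon)$.

With this solution, put $a_0=\nu+u/w_0$ and $a_j=\tilde a_j$ for $j\ge1$. Both identities in (2) follow. Taking $\psi_l=\bar fa_l$ gives $A_j^\top\psi_l=\bar fB_j^\top a_l$, which proves (a).

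*Step 3: the norm.* Since $|f|=1$, it suffices to show that
$$Y(h)_{jl}=(w_jw_l)^{1/4}\int h\,B_j^\top a_l$$
is a contraction on $L^2(\rho)$. Let $\Omega=\operatorname{diag}(\sqrt{w_j})$, so that $\|\Omega\|_{\rm HS}=1$. By (2),
$$Y(1)=\Omega,\qquad\langle Y(h),\Omega\rangle_{\rm HS}=\int h\rho.$$
Thus $Y$ maps $1^\perp$ into $\Omega^\perp$, and only its norm on $1^\perp$ remains to be bounded.

Consider $Y_0(h)_{jl}=(w_jw_l)^{1/4}\int hP_jP_l\nu$. The inequality $\sqrt{w_jw_l}\le(w_j+w_l)/2$, symmetry in $j,l$, and Bessel's inequality give
$$\|Y_0(h)\|_{\rm HS}^2\le\sum_jw_j\sum_{l\le n}\Big|\int hP_jP_l\nu\Big|^2\le\sum_jw_j\int|hP_j|^2\nu=\|h\|_{L^2(\rho)}^2.$$
Equality forces both $hP_0$ and $hP_n$ to be polynomials of degree at most $n$, and hence forces $h$ to be constant. As $Y_0$ has finite rank, its norm on $1^\perp$ is attained. That norm is therefore strictly less than one.

Finally, $B_j^\top a_l-P_jP_l\nu$ is a combination of a fixed finite set of functions $v=x^\alpha\nu^{(\beta)}$, with coefficients $O(\varepsilon)$. Each $v$ equals $\nu$ times a rational function with poles only at $\pm s$. Since $\rho\ge w_0\nu$, we have $\int|v|^2/\rho<\infty$. Cauchy–Schwarz now gives $\|Y-Y_0\|_{\rm op}=O(\varepsilon)$. For large $|\lambda|$, the norm of $Y$ on $1^\perp$ is below one, proving (b). ∎

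We now choose the numbers $w_j$. For $\theta\ge2$, let
$$w_j=e^{-j/\theta}/Z,\qquad Z=\sum_{j=0}^ne^{-j/\theta}.$$
Take $n$ so large that $Z\ge\theta$ and $\bar\jmath:=\sum_jjw_j\in[\theta-1,\theta]$. This is possible because, as $n\to\infty$, we have $Z\to(1-e^{-1/\theta})^{-1}>\theta$ and $\bar\jmath\to(e^{1/\theta}-1)^{-1}\in(\theta-1,\theta)$. For $\kappa'\in(0,1)$, put
$$\Gamma=\frac{e^{2/\theta}}{\theta}\Big(k+\frac{(p-1)(\theta+1)}k\Big)\Big(e+\frac{e(\theta+1)}{\kappa'}\Big)^{\kappa'}.$$

**Lemma 3:** *With these $w_j$, take $\rho,\lambda_0$ from Lemma 2. If $|\lambda|\ge\lambda_0$, all $|t_j|\le1/s$, and $F\in\mathcal N_p(m,r)$ with $1\le r\le\kappa'd$, then*
$$\Big|\int F(\mathbf y)e^{-i\lambda\sum_jg(y_j+t_j)}\rho^{\otimes d}(\mathbf y)\,d\mathbf y\Big|\le\Big(\sqrt{m\Gamma^d}+\sqrt2e^{-d/n^2}\Big)\|F\|_{L^2(\rho^{\otimes d})}.$$

Proof: Polynomials are dense in $L^2$ of any compactly supported finite measure. Applying this to the law of $(q_{l1},\dots,q_{lr})$, we may assume that each $\Phi_l$ is a polynomial.

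Let $X=(X_{t_1}\otimes\cdots\otimes X_{t_d})(F)$. A tensor product of Hilbert space contractions is a contraction, so $\|X\|_{\rm HS}\le\|F\|_{L^2(\rho^{\otimes d})}$. For $\mathbf j\in\{0,\dots,n\}^d$, write $w_{\mathbf j},A_{\mathbf j},\psi_{\mathbf j}$ for the products over coordinates. Then
$$X_{\mathbf j\mathbf l}=(w_{\mathbf j}w_{\mathbf l})^{1/4}\int(A_{\mathbf j}F)\psi_{\mathbf l}.$$
By Lemma 2(a), the integral to be bounded equals $\sum_{\mathbf j}\sqrt{w_{\mathbf j}}X_{\mathbf j\mathbf j}$.

Let $T$ be the set of $\mathbf j$ with $|j_1+\dots+j_d-\bar\jmath d|\le d$. Hoeffding's inequality gives $\sum_{\mathbf j\notin T}w_{\mathbf j}\le2e^{-2d/n^2}$. By Cauchy–Schwarz, the indices outside $T$ contribute at most $\sqrt2e^{-d/n^2}\|X\|_{\rm HS}$.

For $\mathbf j\in T$, the sum $j_1+\dots+j_d$ lies between $(\theta-2)d$ and $(\theta+1)d$. Therefore
$$w_{\mathbf j}\le\big(e^{2/\theta-1}/\theta\big)^d.$$
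Moreover, $A_{\mathbf j}$ has order at most $R=\lfloor(\theta+1)d/k\rfloor$ and coefficients of degree at most $(k-1)d$. Let $X_T$ be the $T\times T$ submatrix. Lemma 1 and $\binom Nr\le(eN/r)^r$ give
$$\operatorname{rank}X_T\le m\Big(e+\frac{e(\theta+1)}{\kappa'}\Big)^{\kappa'd}e^d\Big(k+\frac{(p-1)(\theta+1)}k\Big)^d.$$
Here we used that $(e+eR/r)^r$ increases with $r$. Every square matrix $M$ satisfies $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm HS}$. Applying this to $\operatorname{diag}(\sqrt{w_{\mathbf j}})X_T$ bounds the contribution of $T$ by $\sqrt{m\Gamma^d}\,\|X\|_{\rm HS}$. ∎

**Proof of Theorem 1:** We first arrange $b\Gamma<1$. If $p\ge2$, taking $\theta$ large and then $\kappa'$ small brings $\Gamma$ arbitrarily close to $(p-1)/k$. If $p=1$, then $\Gamma=O(\theta^{\kappa'-1})\to0$ for any fixed $\kappa'<1$. Next choose $\eta\in(0,1)$ with $b\Gamma^{1-\eta}<1$, and take any positive $\kappa\le(1-\eta)\kappa'$. For $p=1$, this permits every $\kappa<1$.

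Let $\varphi$ be the density of $\mu$, and define
$$\varphi_s(t)=\mathbf 1_{\{|t|\le1/s\}}\inf_{|x-t|\le s}\varphi(x).$$
Lower semicontinuity gives $\varphi_s\uparrow\varphi$ as $s\downarrow0$. Fix $s$ with $\alpha:=\int\varphi_s\ge1-\eta/2$, and take $\rho,\lambda_0$ from Lemma 2.

Since $\rho$ is supported on $[-s,s]$, we have $\varphi_s*\rho\le\varphi$. Each coordinate can thus be sampled independently as follows. With probability $\alpha$ it is *active* and equals $t+y$, where $t\sim\varphi_s/\alpha$ and $y\sim\rho$ are independent. Otherwise it is drawn from the normalized remainder $\varphi-\varphi_s*\rho$.

Condition on the active set, its values $t$, and the inactive coordinates. By Hoeffding's inequality, the number $d'$ of active coordinates is at least $(1-\eta)d$, except with probability $e^{-\eta^2d/2}$. As a function of the active variables $y$, the network still has at most $b^d$ terms, each using at most $\kappa d$ polynomials of degree at most $p$. When $d'\ge(1-\eta)d$, we have $\kappa d\le\kappa'd'$, so Lemma 3 applies in dimension $d'$. Averaging, with Cauchy–Schwarz on the exceptional event, yields
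$$\big|\mathbb E\,Fe^{-i\lambda S}\big|\le\Big((b\Gamma^{1-\eta})^{d/2}+\sqrt2e^{-(1-\eta)d/n^2}+e^{-\eta^2d/4}\Big)\|F\|.$$
This proves (1).

Both targets are convex combinations of the functions $\cos(j\lambda S)$ with $j\ge1$. Hence $|\mathbb E\,Ff|\le\delta\|F\|$, and
$$\|F-f\|^2\ge\|f\|^2-2\delta\|F\|+\|F\|^2\ge\|f\|^2-\delta^2.$$
To evaluate $\|f\|^2$, expand $f^2$ in cosines. The constant term is $1/2$ or $1/3$. By (1) with $F=1$, the other terms contribute at most $\delta$ in total. ∎

**Corollary 1:** *Let the input be uniform on the cube, and let $\lambda$ be a sufficiently large constant depending on $b$.*

*(a) The function $\Lambda(\lambda|\mathbf x|^2)$ is computed by one hidden layer of $O(d)$ ReLU quadratic neurons. For any admissible activation, $O(\sqrt d)$ quadratic neurons reach any fixed $L^2$ accuracy. For any prescribed $b>1$, one hidden layer of $b^d$ conventional neurons has squared error at least $1/3-o(1)$.*

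*(b) The function $\Lambda(\lambda\sum_jx_j^4)$ is computed by two hidden layers of $O(d)$ ReLU quadratic neurons. For any $1<b<3$, one hidden layer of $b^d$ quadratic neurons has squared error at least $1/3-o(1)$.*

Proof: The lower bounds are the cases $(p,k)=(1,1)$ and $(2,3)$ of Theorem 1. On the range of $S$, the function $\Lambda(\lambda\,\cdot)$ has $O(d)$ linear pieces, which gives the exact representations. In (b), the first layer computes $x_j^2=\mathrm{ReLU}(x_j^2)$. For an admissible activation, cut the wave off at zeros lying at distance about $C\sqrt d$ on either side of $\mathbb ES$. Chebyshev's inequality makes the resulting error small for large $C$, and admissibility applies with $R=O(\sqrt d)$. ∎

### 3.2 Theorem 2

**Key Idea for Proving Theorem 2:** A nonpolynomial activation contains a nonzero frequency, and a fixed dilation moves that frequency above $\lambda_0$. We test the error against a narrow band of such frequencies. The size of the resulting correlation is set by the density of $S$ near zero.

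**Lemma 4:** *For large $d$, the density $h_d$ of $S$ satisfies $\sup h_d\le Cd^{-1/2}$. There is $c_0>0$ such that $\sqrt d\,h_d(u)\to c_0$ for each $u$.*

Proof: The derivative $g^{(k+1)}$ is a nonzero constant. Van der Corput's lemma [13, Ch. VIII] therefore gives $|\int e^{itg}d\mu|\le C|t|^{-1/(k+1)}$. A sum of $k+2$ terms thus has an integrable characteristic function and a bounded density.

Gnedenko's local limit theorem [14, Ch. VII] applies to centered i.i.d. variables of finite positive variance for which some partial sum has a bounded density. It states that the densities of the normalized sums converge uniformly to the normal density. Both assertions follow. ∎

**Proof of Theorem 2:** A tempered distribution whose Fourier transform is supported at zero is a polynomial. Hence there is $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that the Schwartz function
$$\tau(u)=\int\chi(\lambda)e^{-i\lambda u}d\lambda$$
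satisfies $\int\sigma\tau\ne0$. Choose $\gamma$ with $\gamma|\lambda|\ge\lambda_0$ on the support of $\chi$. By (1),
$$|\mathbb E\,F\tau(\gamma S)|\le\|\chi\|_{L^1}\,\delta\|F\|.$$
Lemma 4 and dominated convergence give
$$\sqrt d\;\mathbb E\,f\tau(\gamma S)\to\frac{c_0}\gamma\int\sigma\tau\ne0.$$

Put $H=f-F$ and $\omega(u)=(1+u^2)^{-a-1}$. In proving either lower bound, we may assume that the corresponding norm of $H$ is at most one. Since $|S|=O(d)$ on the cube, either assumption implies $\|F\|\le d^{O(1)}$. Thus, for large $d$,
$$|\mathbb E\,H\tau(\gamma S)|\ge c_1d^{-1/2}.\tag{3}$$
Lemma 4 gives $\|\tau(\gamma S)\|=O(d^{-1/4})$, so (3) implies $\|H\|\ge c'd^{-1/4}$.

Lemma 4 also gives $\mathbb E\,\omega(S)\asymp d^{-1/2}$. By Cauchy–Schwarz,
$$|\mathbb E\,H\tau(\gamma S)|\le\big(\mathbb E\,H^2\omega(S)\big)^{1/2}\Big(\mathbb E\frac{|\tau(\gamma S)|^2}{\omega(S)}\Big)^{1/2}\le Cd^{-1/2}\|H\|_{L^2(\mathcal D)}.$$
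Together with (3), this proves the constant lower bound. Integrability of $\sigma(\gamma u)^2\omega(u)$ gives $\|f\|_{L^2(\mathcal D)}=O(1)$. For ReLU, homogeneity removes $\gamma$. ∎

### 3.3 Theorem 3

**Key Idea for Proving Theorem 3:** We place the entries of a sign matrix with small spectral norm at separated points of a sphere. Averaging a conventional network against polynomial kernels centered at these points gives a low-rank matrix, whatever the weights. The kernels must be cut off to keep the target Lipschitz on the support, and the network could be enormous on the discarded region. A small mass on a surrounding shell rules this out.

In this subsection, $B$ is the unit ball and $A=\{2\le|\mathbf x|\le3\}$. Lebesgue measure is normalized so that $B$ has volume one. We rescale at the end.

**Lemma 5:** *For $|\mathbf z|=1$ and an integer $K\ge1$, let $\Psi_{\mathbf z}(\mathbf x)=c_K(1+\mathbf x\cdot\mathbf z)^K$ be normalized as a probability density on $B$.*

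*(a) For a unit vector $\boldsymbol\xi$ and a locally bounded Borel function $\phi$, the integral $\int_B\phi(\boldsymbol\xi\cdot\mathbf x)\Psi_{\mathbf z}(\mathbf x)\,d\mathbf x$ is a polynomial of degree at most $K$ in $\boldsymbol\xi\cdot\mathbf z$.*

*(b) If $0<r_0<1$, $\mathbf x\in B$ and $|\mathbf x-\mathbf z|>r_0$, then $\Psi_{\mathbf z}(\mathbf x)\le\zeta:=(8/r_0^2)^de^{-Kr_0^2/8}$.*

Proof: Write $\mathbf z=t\boldsymbol\xi+\sqrt{1-t^2}\,\boldsymbol\xi'$, with $\boldsymbol\xi'$ a unit vector orthogonal to $\boldsymbol\xi$, and expand the kernel. By symmetry, the integrals do not depend on $\boldsymbol\xi'$, and odd powers of $\mathbf x\cdot\boldsymbol\xi'$ contribute zero. This proves (a).

The ball with center $(1-r_0^2/8)\mathbf z$ and radius $r_0^2/8$ lies in $B$, and $\mathbf x\cdot\mathbf z\ge1-r_0^2/4$ on it. Hence $c_K\le(8/r_0^2)^d(2-r_0^2/4)^{-K}$. The points in (b) satisfy
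$$1+\mathbf x\cdot\mathbf z\le2-r_0^2/2\le(2-r_0^2/4)(1-r_0^2/8),$$
which proves (b). ∎

**Lemma 6:** *If $F\in\mathcal N_1(m,1)$ for an integer $m$ with $2m<e^{d/8}$, then $\int_B|F|\le2^{6m^2}\int_A|F|$.*

Proof: Write $F=\sum_l\phi_l(\boldsymbol\xi_l\cdot\mathbf x)$ with unit vectors $\boldsymbol\xi_l$. A uniformly random unit vector $\mathbf a$ satisfies $|\mathbf a\cdot\boldsymbol\xi_l|>1/2$ with probability at most $2e^{-d/8}$. We can therefore fix $\mathbf a$ with $|\mathbf a\cdot\boldsymbol\xi_l|\le1/2$ for all $l$.

Put $\mathbf h_l=(\mathbf a-(\mathbf a\cdot\boldsymbol\xi_l)\boldsymbol\xi_l)/m$. The difference operator with step $\mathbf h_l$ annihilates the $l$-th neuron. The product of these operators annihilates $F$, so
$$F(\mathbf x)=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{|I|+1}F(\mathbf x+\mathbf h_I),\qquad\mathbf h_I=\sum_{l\in I}\mathbf h_l.$$
Here $|\mathbf h_I|\le1$ and $\mathbf a\cdot\mathbf h_I\ge3/(4m)$. Define
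$$J(t)=\int_{|\mathbf x|<2,\ \mathbf a\cdot\mathbf x\ge t}|F|+\int_A|F|.$$
The identity bounds the first integral by $(2^m-1)J(t+3/(4m))$. Thus $J(t)\le2^mJ(t+3/(4m))$. After $6m$ steps from $t=-2$, the first domain of integration is empty. ∎

**Proof of Theorem 3:** *The points and labels.* Let $d=2n$. The Gilbert–Varshamov bound provides a code $\mathcal C\subset\{\pm1\}^n$ with pairwise Hamming distances at least $n/25$ and size
$$N\ge2^{(1-H_2(1/25))n}\ge2^{3n/4},$$
where $H_2$ is binary entropy. For $u,v\in\mathcal C$ at Hamming distance $h$, set
$$\mathbf z_{uv}=\frac{(u+v,\ u-v)}{2\sqrt n},\qquad L_{uv}=\operatorname{Re}\big((1+i)i^h\big)\in\{\pm1\}.$$
The points $\mathbf z_{uv}$ are unit vectors at mutual distance at least $\sqrt2/5$. The matrix $(i^h)_{u,v}$ is a submatrix of $\begin{pmatrix}1&i\\i&1\end{pmatrix}^{\otimes n}$, so $\|L\|_{\rm op}^2\le2^{n+1}$. By the Eckart–Young theorem, every $N\times N$ matrix $M$ satisfies
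$$N^{-2}\|L-M\|_{\rm HS}^2\ge1-2^{1-d/4}\operatorname{rank}M.\tag{4}$$

*The network.* For $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^n\times\mathbb R^n$, let
$$Q(\mathbf x)=n\big(3|\mathbf x'|^2+|\mathbf x''|^2-2\big).$$
Then $Q(\mathbf z_{uv})=u\cdot v=n-2h$, the function $Q$ is $6n$-Lipschitz on $B$, and $Q\ge2n$ on $A$.

For $h=0,\dots,n$, let $\tau$ equal $\operatorname{Re}((1+i)i^h)$ on $[n-2h-\frac12,n-2h+\frac12]$. Interpolate linearly between these intervals and continue constantly beyond them. There are at most $d$ breakpoints, so $G=\tau(Q)$ uses at most $d+1$ ReLU quadratic neurons.

Put $r_0=1/(12d)$ and $U_{uv}=\{\mathbf x\in B:|\mathbf x-\mathbf z_{uv}|\le r_0\}$. On $U_{uv}$ we have $|Q-u\cdot v|\le1/4$, and hence $G=L_{uv}$. On $A$ we have $G=1$. For large $d$ these sets are at mutual distance at least $1/4$, so $G$ is 8-Lipschitz on their union.

*The measure.* Take $m=\lfloor2^{d/13}\rfloor$ and $K=d^3m^2$. Let $\mathcal D_{uv}$ be the law $\Psi_{\mathbf z_{uv}}$ conditioned on $U_{uv}$. By symmetry, the probability $\alpha$ of this set is the same for all $u,v$, and Lemma 5(b) gives $\alpha\ge1-\zeta$. Define
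$$\mathcal D=(1-2^{-d})N^{-2}\sum_{u,v}\mathcal D_{uv}+2^{-d}\,\mathrm{Unif}(A).$$

*The lower bound.* We may assume $\|F-G\|_{L^2(\mathcal D)}\le1$, so that $\|F\|_{L^2(\mathcal D)}\le2$. Then $\int_A|F|\le2\cdot2^{d/2}3^d$. Put
$$M_{uv}=\alpha^{-1}\int_BF\,\Psi_{\mathbf z_{uv}}.$$
Each $\boldsymbol\xi\cdot\mathbf z_{uv}$ is a function of $u$ plus a function of $v$. Lemma 5(a) therefore gives $\operatorname{rank}M\le m(K+1)$. Lemmas 5(b) and 6 give
$$\Big|M_{uv}-\int F\,d\mathcal D_{uv}\Big|\le\alpha^{-1}\zeta\,2^{6m^2+1+d/2}3^d\le2^{-d}$$
for large $d$, because $\zeta=(1152d^2)^de^{-dm^2/1152}$.

Apply Jensen's inequality on each $U_{uv}$, then the triangle inequality and (4):
$$\|F-G\|_{L^2(\mathcal D)}\ge\sqrt{1-2^{-d}}\,\Big(\sqrt{1-2^{1-d/4}m(K+1)}-2^{-d}\Big).$$
Since $m(K+1)=O(d^32^{3d/13})$ and $3/13<1/4$, the right side is $1-e^{-\Omega(d)}$. Shrinking space by a factor of three puts the support in the unit ball and makes the Lipschitz constant 24. ∎

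**Corollary 2:** *There is a globally 24-Lipschitz function that agrees on the support of $\mathcal D$ with a conventional two-hidden-layer ReLU network of width $O(d^2)$ and obeys the lower bound of Theorem 3.*

Proof: Before rescaling, replace each $x_j^2$ in $Q$ by its piecewise linear interpolant on $[-3,3]$ with mesh $1/(2d)$. This uses $O(d^2)$ ReLUs and changes $Q$ by less than $1/4$. The plateaus of $\tau$ leave the output unchanged on the support. Any real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. ∎

### 3.4 Theorem 4

**Key Idea for Proving Theorem 4:** The $\ell$-th powers of affine functions span the polynomials of degree at most $\ell$. Every such polynomial therefore lies in $\mathcal N_1\big(\binom{d+\ell}d,1\big)$. This width is $e^{O(d)}$ when $\ell=O(d)$ and $e^{o(d)}$ when $\ell=o(d)$. It remains to approximate in one variable, by Taylor's formula or a Jackson-type kernel. Related upper bounds for Lipschitz functions appear in [8, 15].

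**Lemma 7:** *For odd $\ell\ge1$, there is a polynomial $P$ of degree at most $4\ell$ such that*
$$|P(u)-\mathrm{ReLU}(u)|\le C\ell^{-1}(1+\ell|u|)^{-2},\qquad|u|\le1.$$

Proof: The Chebyshev polynomial $T_\ell$ satisfies $|T_\ell(\sin t)|=|\sin\ell t|$. Thus $|T_\ell(v)/(\ell v)|\le\min(1,1/(\ell|v|))$ on $[-1,1]$, and this quantity is at least $2/\pi$ for $|v|\le1/\ell$. Normalizing its fourth power gives an even polynomial probability density $J$ on $[-1,1]$ with $J(v)\le C\ell(1+\ell|v|)^{-4}$. For $P(u)=\int_{-1}^u(u-v)J(v)\,dv$, we have
$$P(u)-\mathrm{ReLU}(u)=\int_{|u|}^1(v-|u|)J(v)\,dv,$$
and integration gives the bound. ∎

**Proof of Theorem 4:** Let $M=\max_{[-1,1]}|g|$, so that $|S|\le Md$. For part 1, take $\ell=\lceil e^2|\lambda|Md+\sqrt d\rceil$. The Taylor polynomial of the cosine of degree $\ell-1$ has error at most $(|\lambda|Md)^\ell/\ell!\le e^{-\ell}$ at $\lambda S$. Its degree in $\mathbf x$ is $O(\ell)$.

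For part 2, put $t=Md/\ell$. Lemmas 4 and 7 give
$$\big\|Md\,P\big(S/(Md)\big)-\mathrm{ReLU}(S)\big\|^2\le\frac{Ct^2}{\sqrt d}\int(1+|u|/t)^{-4}du\le\frac{C't^3}{\sqrt d}.$$
Choose odd $\ell$ so that $t\to\infty$ while $t^3=o(\epsilon_d^2\sqrt d)$. Then $\ell=o(d)$, and the error is eventually below $\epsilon_d$. ∎

## 4. Discussions and Conclusion

Theorem 1 shows that the advantage found in [1] recurs at every degree. One quadratic neuron can outperform exponentially many conventional neurons, and one cubic neuron can outperform exponentially many quadratic neurons. By Corollary 1, a second hidden layer of quadratic neurons also brings an exponential saving. We do not know whether the base $k/(p-1)$ is optimal for $p\ge2$, and our proof gives no explicit value of $\lambda_0$.

Theorems 2 and 4 locate the onset of this behavior on the cube. At a large constant frequency, the width needed for $\cos(\lambda S)$ is $e^{\Theta(d)}$, and no vanishing frequency gives an exponential bound. For the single neuron $\mathrm{ReLU}(|\mathbf x|^2-d/3)$, exponential conventional width becomes necessary exactly at errors of order $d^{-1/4}$.

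Theorem 3 and Corollary 2 reach the constant radius asked for in [7], with the Lipschitz convention of [6]: the target is globally Lipschitz and the small network equals it on the support. Off the support the network itself may be steep, unlike those in [7, 8]. The measure is also highly concentrated near a finite set. It remains open whether a globally $O(1)$-Lipschitz network gives the same separation, and whether Theorem 3 extends to competing neurons of degree $p\ge2$.
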